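# Ambiguous training data and the tractability of homogeneous classifiers under Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotators are often allowed to mark a hard sample as *ambiguous* (A) instead of calling it positive (P) or negative (N). In this paper, we ask when such responses reduce the computational cost of learning a P/N classifier. Inputs are standard Gaussian in $D$ dimensions. The discriminant function is $L$-Lipschitz, positively homogeneous, and depends on $k$ unknown directions, as for a bias-free ReLU network of any depth whose first layer has rank $k$. The annotator responds at random, according to which of finitely many intervals contains the function value. It never favors the wrong class, is undecided near the decision boundary, and is most reliable far from it. We prove a dichotomy for all such annotators. If some score of the response has a nonconstant mean that never increases away from the boundary, then excess risk $\varepsilon$ is attained with $F(k,L,\varepsilon)D$ samples in time $F(k,L,\varepsilon)D^3$. Otherwise, no statistical query algorithm has cost $F(k,L,\varepsilon)D^p$, for any function $F$ and constant $p$. The annotator that marks a band around the boundary as ambiguous is of the first kind, and randomly relabeling its A samples makes it one of the second kind. For the band annotator, we also show that statistical query algorithms of such cost need $F$ to be doubly exponential in $L$, as ours is, and cannot predict the A label itself.

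## 1 Introduction

Supervised learning relies on annotators, who often meet samples that they cannot label with confidence. Otani et al. (2020) proposed to record these samples with a third, *ambiguous* (A) label, while still classifying test samples only as positive (P) or negative (N). Their main question was whether A labels can improve the P/N classifier. They designed a convex method, observed small gains in experiments, and suggested random relabeling of the A samples as a practical substitute. They left deep networks and a mathematical explanation of the gains to future work.

The goal of this paper is to answer their question for bias-free Lipschitz networks that depend on $k$ directions of a $D$-dimensional standard Gaussian input. In this model, the gain is computational, and it can exceed any fixed power of $D$. We call a problem *tractable* if its cost is at most $F\cdot D^p$, where $F$ may depend on $k$, the Lipschitz constant $L$, and the accuracy $\varepsilon$, but $p$ may not.

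We might first try ordinary binary classification. However, the parity of the signs of $k$ Gaussian coordinates is uncorrelated with all polynomials of degree below $k$. Broad classes of algorithms therefore need about $D^{k/2}$ samples for it (Damian et al. 2025; Diakonikolas et al. 2025a). Goel et al. (2020) proved a related lower bound for noisy binary labels from shallow networks.

Regression is easier. Chen et al. (2021) showed that bias-free ReLU networks are tractable when their real-valued outputs are observed and their size is a further parameter. Diakonikolas et al. (2025a) removed the dependence on size, for essentially the function class studied here. Damian et al. (2025) treated piecewise linear functions with biases. These are the closest results to ours, but they use real-valued outputs, which an annotator does not provide.

For discrete labels, iterative spectral methods are available (Diakonikolas et al. 2025b; Damian et al. 2025). Their exponent in $D$ is governed by the degree at which certain conditional moments of the labels become nonzero. We will see that this degree is unbounded over our class even when A labels are present, so those guarantees do not give tractability.

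Finally, we might treat the data as a 3-class problem, or learn a rejector that recognizes A samples. We show that both tasks are intractable for statistical query (SQ) algorithms. Table 1 compares these settings.

**Table 1.** Problem settings for homogeneous Lipschitz $f$ and Gaussian inputs. In the last three rows, a sample is labeled A when $|f(x)|\le1$.

| Training labels | Test prediction | Dependence on $D$ | Reference |
|---|---|---|---|
| Value of $f$ | Value of $f$ | Fixed polynomial | Diakonikolas et al. (2025a) |
| P/N | P/N | Unbounded exponent (SQ) | Gaussian parity, as above |
| P/A/N, with A randomly relabeled | P/N | Unbounded exponent (SQ) | Theorem 2 |
| P/A/N | P/A/N | Unbounded exponent (SQ) | Theorem 4 |
| P/A/N | P/N | $O(D)$ samples, $O(D^3)$ time | Theorem 1 |

Our main result covers every annotator with finitely many responses and difficulty levels that satisfies the reliability condition (1) below. The problem is tractable for SQ algorithms if and only if some statistic of the response peaks at the decision boundary, in the sense of Definition 1. The positive direction combines homogeneity with the Gaussian isoperimetric inequality. Its factor $F$ is doubly exponential in $L$, and for the annotator of Table 1 we prove that SQ algorithms cannot avoid this.

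Section 2 reviews supervised classification. Section 3 defines the annotators and presents the method with its guarantee. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Supervised classification

In this section, we define the function class and recall the standard approach to it.

### 2.1 Formulation

Let $x\sim\mathcal N(0,I_D)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

For $k\ge1$ and $L\ge2$, let $\mathcal F(k,L)$ be the set of $L$-Lipschitz functions $f:\mathbb R^D\to\mathbb R$ such that

$$f(\lambda x)=\lambda f(x)\quad(\lambda\ge0),\qquad f(x)=f(\Pi_Ux)$$

for some subspace $U$ with $\dim U\le k$. This class contains every $L$-Lipschitz bias-free ReLU network whose first layer has rank at most $k$, whatever its depth and width. The true class of $x$ is $\operatorname{sign}f(x)$. Both $f$ and $U$ are unknown.

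### 2.2 Dimension reduction by second moments

If the label $y$ depends on $x$ only through $\Pi_Ux$, then for every function $\varphi$ the matrix

$$\mathbb E[\varphi(y)(xx^\top-I)]$$

has its range in $U$. Its eigenvectors can be estimated from $O(D)$ samples, and a classifier can then be trained in their span (Li 1992; Vempala 2010). The difficulty is that this matrix may vanish, or may miss directions that matter for classification.

## 3 Classification with ambiguous data

In this section, we formulate the problem, review the method for real-valued outputs, and then propose a method for discrete responses.

### 3.1 Formulation

Let $\mathcal Y$ be a finite set of responses containing $1$ and $-1$. The main case is $\mathcal Y=\{1,0,-1\}$, where $0$ means ambiguous.

An *annotator* is a step function $\pi$ from $\mathbb R$ to the probability vectors on $\mathcal Y$, with finitely many break points $s_i$, none of them zero. We normalize so that $|s_i|\le1$, and put $\kappa=\min_i|s_i|$. Training samples $(x,y)$ are independent, with $y$ drawn from $\pi(f(x))$. Thus

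$$\pi(s)=\pi(0)+\sum_i 1_{s/s_i>1}\,\Delta_i ,$$

where $\Delta_i\in\mathbb R^{\mathcal Y}$ is the jump on crossing $s_i$ away from zero. Values at the break points do not matter, since each ray meets $\{f=s_i\}$ at most once.

Let $\mu(s)=\pi_1(s)-\pi_{-1}(s)$. Throughout the paper, we assume that

$$s\,\mu(s)\ge0,\qquad \mu(-\infty)\le\mu(s)\le\mu(+\infty),\qquad \mu(-\infty)<0<\mu(+\infty).\tag{1}$$

That is, the annotator never favors the wrong class and is most reliable on the clearest samples. In particular, $\mu=0$ on $(-\kappa,\kappa)$.

As in Otani et al. (2020), a classifier $h:\mathbb R^D\to\{1,-1\}$ is tested only on P and N samples. Its risk is $R(h)=\Pr(y=-h(x))$. By (1), $\operatorname{sign}f$ minimizes this risk, and the excess risk of $h$ is

$$\mathcal E(h)=\mathbb E\big[|\mu(f(x))|\,1_{h(x)f(x)<0}\big].$$

**Definition 1.** A vector $\varphi\in\mathbb R^{\mathcal Y}$ is an *ambiguity score* if $\varphi\cdot\Delta_i\le0$ for all $i$, with strict inequality for some $i$. Equivalently, the mean score $\varphi\cdot\pi(s)$ is nonconstant and never increases as $s$ moves away from zero in either direction.

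For example, the *band annotator* returns $\operatorname{sign}f(x)$ if $|f(x)|>1$, and returns $0$ otherwise. The indicator of the A label is an ambiguity score. It remains one if, inside the band, the annotator returns $0$ only with some fixed positive probability and otherwise flips a fair coin.

### 3.2 Filtered PCA for real-valued outputs

Chen et al. (2021) find the relevant directions one at a time. Given the span $V$ of the directions found so far, they keep the samples for which $|f(x)-f(\Pi_Vx)|$ is large. By the Lipschitz property, these samples are long in a relevant direction outside $V$. Their covariance therefore reveals a new direction.

We keep this iteration, which is also used by Diakonikolas et al. (2025a,b) and Damian et al. (2025). However, the residual $f(x)-f(\Pi_Vx)$ is not observable from our labels. We need a different reason why a new direction must appear.

### 3.3 Proposed method: second moments along rays

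Fix $\varepsilon\in(0,1/2)$ and a sufficiently large constant $C$ depending only on $\pi$. Put

$$r=\sqrt{2k+4\log(8/\varepsilon)},\quad B=\frac{8r}{\kappa},\quad T=\Big(\frac{kL}{\varepsilon}\Big)^{CkL},\quad \rho=T^{-3},\quad \theta=e^{-T^3}.$$

Let $V$ be a subspace with $\dim V\le k$. Write $\Pi_\perp=I-\Pi_V$ and $x_\perp=\Pi_\perp x$. For $v\in V$ and $t\in[1,T]$, let $\omega_{v,t}(x)$ be the density of $\mathcal N(tv,t^2\rho^2I_V)$ relative to $\mathcal N(0,I_V)$, evaluated at $\Pi_Vx$. For $a\in\mathcal Y$, define

$$M_a(v,t)=\mathbb E\big[1_{y=a}\,\omega_{v,t}(x)\,(x_\perp x_\perp^\top-\Pi_\perp)\big].$$

This matrix describes the samples whose projection onto $V$ lies near the point $tv$.

Divide $V$ into cubes of side $\kappa/(2L\sqrt k)$. The cubes that meet the ball of radius $r$ about the origin are called *cells*. The *anchor* of a cell with center $c$ is $v=4c/\kappa$, so $|v|\le B$. For $V=\{0\}$, there is one cell, its anchor is $0$, and $\omega=1$.

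The method starts from $V=\{0\}$ and proceeds as follows.

1. From fresh samples, estimate $M_a(v,t)$ for every label $a$, every anchor $v$, and every $t$ in a grid of $[1,T]$ with mesh $\theta T^{-4}$.
2. If an estimate has an eigenvalue of absolute value at least $\theta$, add one such unit eigenvector to $V$ and return to Step 1. Declare failure if $\dim V$ exceeds $k$.
3. Otherwise, draw fresh samples and classify each cell by the majority of its P and N labels. The rest of $V$ is treated as one more cell.

The annotator enters the method only through the constants $\kappa$ and $C$.

To analyze the method, let $W=\Pi_\perp U$ and $m=\dim W\le k$. Then $f(x)=f(\Pi_Vx+\Pi_Wx)$. Let $g$ and $w$ be independent standard Gaussian vectors in $V$ and $W$, and put

$$Z_t=t(v+\rho g)+w .$$

The matrix $M_a(v,t)$ equals $\mathbb E[\pi_a(f(Z_t))(ww^\top-\Pi_W)]$. Hence, for every $\varphi\in\mathbb R^{\mathcal Y}$ and every constant $c$,

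$$\Big|\mathbb E\big[(c-\varphi\cdot\pi(f(Z_t)))\,(|w|^2-m)\big]\Big|\le k\,\|\varphi\|_1\max_a\|M_a(v,t)\|.\tag{2}$$

The following lemma relates these second moments to the change of the labels along a ray (its proof is in Appendix A).

**Lemma 1.** Let $S_i=\{x:f(x)/s_i>1\}$ and $Q_i(t)=\Pr(Z_t\in S_i)$. For $t\in[1,T]$,

$$t\,Q_i'(t)+\mathbb E\big[1_{S_i}(Z_t)(|w|^2-m)\big]\ \ge\ \frac{\kappa}{L}\,Q_i(t)\,(1-Q_i(t)).$$

Thus, if the second moments are negligible, the mean ambiguity score must keep falling along the ray. When $f(v)$ is nearly zero, samples close to the ray stay near the boundary, and the score would fall further than its range allows. When $f(v)$ is not small, samples of the opposite class eventually lie far from the ray. They then have a large second moment, as in filtered PCA.

We say that $v\in V$ has a *conflict* if there are $w_+,w_-\in W$ with $|w_\pm|\le B$, $f(v+w_+)\ge2$, and $f(v+w_-)\le-2$. The two cases above give the next lemma (its proof is in Appendix B).

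**Lemma 2.** Suppose that $\pi$ has an ambiguity score. If $v$ has a conflict, then $\|M_a(v,t)\|\ge3\theta$ for some $a\in\mathcal Y$ and $t\in[1,T]$.

Based on this lemma, we obtain the guarantee of the method (its proof is in Appendix C). We count real arithmetic operations and charge $O(D^3)$ for a symmetric eigendecomposition.

**Theorem 1.** Let $\pi$ be an annotator that satisfies (1) and has an ambiguity score. Put

$$F=\exp\big((kL/\varepsilon)^{4CkL}\big).$$

For every $f\in\mathcal F(k,L)$ and $\delta\in(0,1/2)$, the method returns $h$ with $\mathcal E(h)\le\varepsilon$ with probability at least $1-\delta$. It uses at most $F\cdot(D+\log(1/\delta))$ samples and $F\cdot D^2(D+\log(1/\delta))$ operations.

## 4 Computational lower bounds

In this section, we show that the ambiguity score is necessary and examine the other limits of Theorem 1.

### 4.1 Settings

An SQ algorithm (Kearns 1998) adaptively chooses functions $\psi(x,y)\in[-1,1]$. For each, it receives an arbitrary number within a tolerance $\tau$ of $\mathbb E\psi$. If it makes $Q\ge1$ queries, its *cost* is $Q/\tau^2$. We require success with probability at least $2/3$ for every $f\in\mathcal F(k,L)$ and all valid answers.

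The method of Section 3.3 has an SQ implementation of cost at most $FD^6$ (Appendix C).

### 4.2 Results

The first result is the converse of Theorem 1 (its proof is in Appendix D).

**Theorem 2.** Let $\pi$ be an annotator that satisfies (1) and has no ambiguity score. For every integer $J\ge1$, there are $k$, $L$, and $\varepsilon,c>0$ such that, for all large $D$, every SQ algorithm attaining $\mathcal E(h)\le\varepsilon$ on $\mathcal F(k,L)$ has cost at least $cD^{J/2}$.

Together, Theorems 1 and 2 show that **an annotator satisfying (1) makes the problem tractable for SQ algorithms if and only if it has an ambiguity score.**

The next two results concern the band annotator (their proofs are in Appendix E).

**Theorem 3.** For every integer $J\ge1$, there are $c,L_0,D_0>0$ with the following property. Let $L\ge L_0$ and $D\ge D_0$. With the band annotator, every SQ algorithm attaining $\mathcal E(h)\le0.01$ on $\mathcal F(3,L)$ has cost at least

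$$c\,\min\big\{D^{J/2},\ \exp(e^{cL})\big\}.$$

Suppose that an algorithm has cost at most $F(L)D^p$ for an integer $p$. Taking $J=2p+2$ and $D=\lceil\exp(e^{cL}/(p+1))\rceil$ gives $\log\log F(L)=\Omega(L)$. Theorem 1 gives $\log\log F(L)=O(L\log L)$. The two bounds agree up to a logarithmic factor in the top exponent.

**Theorem 4.** For every integer $J\ge1$, there are $L$ and $c>0$ with the following property for all large $D$. With the band annotator, every SQ algorithm that learns a 3-class predictor $h$ with $\Pr(h(x)\ne y)\le0.01$ on $\mathcal F(3,L)$ has cost at least $cD^{J/2}$. The same holds for predicting only whether $y=0$.

### 4.3 Discussions

The criterion is easy to check. With only two responses, every mean score is an affine function of $\mu$. By (1), $\mu$ rises overall on one side of zero and falls on the other, so no ambiguity score exists. A third response is therefore necessary.

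Now let $\mathcal Y=\{1,0,-1\}$, and suppose that $\pi_a(-s)=\pi_{-a}(s)$. Adding an ambiguity score to its mirror image gives an ambiguity score whose mean is an affine function of $\pi_0$. Such an annotator is therefore on the tractable side exactly when its probability of answering A is a nonconstant monotone function of $|f(x)|$.

Otani et al. (2020) showed that random relabeling reproduces one instance of their 0-1-$c$-$d$ risk, up to a constant. That identity does not extend to computational cost. Random relabeling turns the band annotator into a two-response annotator, to which Theorem 2 applies.

Their decision to test only on P and N samples is also essential. For the band annotator, the optimal 0-1-$c$-$d$ risk is zero, and each wrong 3-class decision costs at least $\min(c,d,1)$. By Theorem 4, minimizing this risk with fixed positive penalties is intractable for SQ algorithms. Our method succeeds because it may ignore directions that affect only the ambiguity of a sample.

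Finally, we have $\sum_aM_a(v,t)=0$, so the method needs the number of A samples but not their inputs. The benefit comes from keeping A samples out of the P and N classes. We do not claim that storing their inputs helps when the input distribution is known.

## 5 Conclusion

We determined which finite-level annotators satisfying (1) make homogeneous Lipschitz classifiers with few relevant directions tractable under Gaussian inputs. An ambiguity score gives a sample size linear in the dimension. Without one, the exponent of the dimension is unbounded for SQ algorithms.

The factor $F$ is far too large for practice, and Theorem 3 shows that SQ methods need further assumptions to reduce it substantially. Finding such assumptions is a natural next step. Networks with biases, non-Gaussian inputs, and lower bounds beyond the SQ model are not covered here.

## A Proof of Lemma 1

Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality (Borell 1975): if a Borel set has standard Gaussian measure $q$, then its $\gamma$-neighborhood has measure at least $\Phi(\Phi^{-1}(q)+\gamma)$.

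The function $\mathcal I=\Phi'\circ\Phi^{-1}$ vanishes at $0$ and $1$ and satisfies $\mathcal I''=-1/\mathcal I<-2$. Hence $\mathcal I(q)\ge q(1-q)$.

Put $Q(t,\sigma)=\Pr(t(v+\rho g)+\sigma w\in S_i)$. This is the integral of a Gaussian density over a fixed set, so it is smooth for $t,\sigma>0$, and

$$\partial_\sigma Q(t,1)=\mathbb E[1_{S_i}(Z_t)(|w|^2-m)].$$

Let $\lambda>1$ and $\gamma=\kappa(1-1/\lambda)/L$. If $x\in S_i$ and $|z|\le\gamma$, then $f(x+z)/s_i>1/\lambda$. By homogeneity, $\lambda(x+z)\in S_i$. Since $t\rho\le1$, the map $(g,w)\mapsto Z_t$ is 1-Lipschitz. Therefore

$$Q(\lambda t,\lambda)=\Pr(\lambda Z_t\in S_i)\ge\Phi\Big(\Phi^{-1}(Q_i(t))+\frac{\kappa}{L}\Big(1-\frac1\lambda\Big)\Big).$$

Equality holds at $\lambda=1$. Comparing right derivatives there gives

$$tQ_i'(t)+\partial_\sigma Q(t,1)\ge\frac\kappa L\,\mathcal I(Q_i(t)).\qquad\square$$

## B Proof of Lemma 2

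Let $\varphi$ be an ambiguity score, scaled so that the numbers $a_i=-\varphi\cdot\Delta_i\ge0$ sum to $1$. Let $\Sigma\subset[0,1]$ be the finite set of their subset sums. Put

$$b_0=\mu(+\infty)-\mu(-\infty),\qquad p=\frac12\Big(\frac{\kappa}{16L\sqrt k}\Big)^k,\qquad p_1=pe^{-2B^2}.$$

We have $\log(1/p_1)=O(k\log(kL/\varepsilon))$, with a constant depending only on $\pi$. We can therefore choose $C$ so that $T$ exceeds any required absolute constant, each of

$$k,\quad L,\quad B,\quad 1/\kappa,\quad 1/\varepsilon,\quad 1/p_1,\quad 1/b_0,\quad |\mathcal Y|,\quad \|\varphi\|_1$$

is at most $T^{1/100}$, and

$$\log\sqrt T>\frac{8L|\Sigma|}{\kappa}\Big(1+2\log\frac1{p_1}\Big).\tag{3}$$

By (2), it suffices to make the left side of (2) at least $T\theta$ for some $t$. We will use either the ambiguity score or the score whose mean is $\mu$.

We first record a small-ball bound. For $t\in[1,T]$, $u\ge1$, and $z\in W$ with $|z|\le u$,

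$$\Pr\big(|f(Z_t)-f(tv+z)|\le\kappa/4\big)\ge pe^{-2u^2}.\tag{4}$$

To prove it, put $\ell=\kappa/(8L)$. By Markov's inequality, $t\rho|g|\le\ell$ with probability at least $1/2$. The ball $|w-z|\le\ell$ contains a cube of side $2\ell/\sqrt m$, and the Gaussian density on this ball is at least $(2\pi)^{-m/2}e^{-2u^2}$. Independence and the Lipschitz property give (4).

**Case 1: $\sqrt T\,|f(v)|\le\kappa/2$.** Applying (4) with $z=0$ gives $1-Q_i(t)\ge p_1$ for all $i$ and $t\in[1,\sqrt T]$. Applying it with $t=1$ and $z=w_\pm$ gives $Q_i(1)\ge p_1$ for all $i$. Define

$$A(t)=\sum_ia_iQ_i(t),\qquad G(t)=\sum_ia_iQ_i(t)(1-Q_i(t)).$$

Then $A(1)\ge p_1$, and on $[1,\sqrt T]$ we have

$$G\ge p_1A,\qquad G\ge\frac12\sum_ia_i\min(Q_i,1-Q_i)\ge\frac12\operatorname{dist}(A,\Sigma).$$

The last step rounds each $Q_i$ to $0$ or $1$.

Note that $\sum_ia_i1_{S_i}=\varphi\cdot\pi(0)-\varphi\cdot\pi(f)$. Suppose that the left side of (2) is at most $\kappa p_1^2/(4L)$ throughout $[1,\sqrt T]$. Lemma 1 then gives

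$$tA'\ge\frac\kappa LG-\frac{\kappa p_1^2}{4L}.$$

Whenever $A\ge p_1/2$, the right side is at least $\kappa G/(2L)>0$. Hence $A$ is increasing, $A\ge p_1$ throughout, and

$$tA'\ge\frac{\kappa}{4L}\max\{p_1^2,\operatorname{dist}(A,\Sigma)\}.$$

Since $A\le1$, integration yields

$$\log\sqrt T\le\frac{4L}\kappa\int_0^1\frac{du}{\max\{p_1^2,\operatorname{dist}(u,\Sigma)\}}\le\frac{8L|\Sigma|}{\kappa}\Big(1+2\log\frac1{p_1}\Big).$$

This contradicts (3). So, for some $t$, the left side of (2) exceeds $\kappa p_1^2/(4L)\ge T\theta$.

**Case 2: $\sqrt T\,|f(v)|>\kappa/2$.** We treat $f(v)>0$; the other sign is symmetric. Let $b(s)=\mu(+\infty)-\mu(s)$. By (1), we have $0\le b\le2$, with $b(s)=0$ for $s>1$ and $b(s)=b_0$ for $s<-1$.

We have $f(Tv)>\kappa\sqrt T/2$. If $|g|\le T^2$ and $b(f(Z_T))>0$, then $f(Z_T)\le1$, so

$$L(1+|w|)\ge\kappa\sqrt T/2-1 .$$

This implies $|w|^2\ge m+1$. Consequently,

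$$\mathbb E[b(f(Z_T))(|w|^2-m)]\ge\mathbb E[b(f(Z_T))]-2(k+1)\Pr(|g|>T^2).$$

By homogeneity, $f(Tv+Tw_-)\le-2T$. So (4) bounds the first term below by $b_0pe^{-2T^2B^2}$. For the second term, we use

$$\Pr(|g|>u)\le2^{k/2}e^{-u^2/4},\tag{5}$$

which holds for a standard Gaussian vector in dimension at most $k$. We obtain the lower bound

$$b_0pe^{-2T^2B^2}-2(k+1)2^{k/2}e^{-T^4/4}\ge Te^{-T^3}=T\theta.\qquad\square$$

## C Proof of Theorem 1

We enlarge $C$, if necessary, so that there are at most $T$ cells. Each round then estimates at most $\theta^{-2}$ matrices.

**Weights.** Put $s=t\rho\in[T^{-3},T^{-2}]$. Completing the square gives

$$\omega_{v,t}(x)=s^{-\dim V}\exp\Big(\frac{t^2|v|^2}{2(1-s^2)}\Big)\exp\Big(-\frac{1-s^2}{2s^2}\Big|\Pi_Vx-\frac{tv}{1-s^2}\Big|^2\Big).$$

For $|v|\le B$, both $\omega$ and $|\nabla\omega|$ are therefore at most $T^{3k+3}e^{T^2B^2}\le1/\theta$. Moreover, $\nabla\omega\in V$.

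**Estimation.** Put $\eta=\theta^{3(k+1)}$. For a fixed unit vector, the quadratic form of each summand of an empirical matrix $\widehat M$ has sub-exponential norm $O(1/\theta)$. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin 2018) show that $N$ samples give

$$\Pr(\|\widehat M-M\|>\eta)\le2\cdot9^D\exp(-cN\eta^2\theta^2),$$

where $c>0$ is absolute. Each round uses fresh samples. With $N=\theta^{-O(k)}(D+\log(1/\delta))$ per round, all estimates in the at most $k+1$ rounds are thus $\eta$-accurate with probability at least $1-\delta/2$. We assume this event from now on.

**The method does not fail.** Define

$$\beta(V)=\sup\{|\Pi_Vn|:n\in U^\perp,\ |n|\le1\}.$$

Fix a unit vector $n\in U^\perp$. Write $M_a(v,t)=\Pi_\perp H\Pi_\perp$, where $H=\mathbb E[\pi_a(f(x))\,\omega(x)(xx^\top-I)]$. Then $\|H\|\le1/\theta$, because $\mathbb E|\zeta^2-1|\le1$ for a standard normal $\zeta$.

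The function $f$ is constant in direction $n$. Gaussian integration by parts in this direction gives

$$Hn=\mathbb E[\pi_a(f(x))\,(n\cdot\nabla\omega(x))\,x],\qquad\text{so}\qquad|Hn|\le\beta(V)/\theta .$$

It follows that

$$|M_a(v,t)n|\le|Hn|+|H\Pi_Vn|\le2\beta(V)/\theta .$$

An eigenvector $u$ added in Step 2 is orthogonal to $V$, and it satisfies $|u\cdot n|\le|\widehat Mn|/\theta$. Hence

$$\beta(V+\mathbb Ru)\le\beta(V)+\frac{2\beta(V)/\theta+\eta}{\theta}.$$

After $j\le k+1$ additions, induction gives $\beta\le\eta(4/\theta^2)^j<1$. But $\beta<1$ implies $V\cap U^\perp=\{0\}$, and hence $\dim V\le k$. So there is no $(k+1)$-th addition, and the method reaches Step 3.

**No conflict remains.** At Step 3, we have $\|M_a(v,t)\|<2\theta$ at all anchors and grid points. The derivative in $t$ of the log-density of $\mathcal N(tv,t^2\rho^2I_V)$, evaluated at the point $t(v+\rho g)$, is

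$$\big(g\cdot v/\rho+|g|^2-\dim V\big)/t .$$

Its mean absolute value is at most $B/\rho+\sqrt{2k}\le T^4$. Thus $M_a(v,\cdot)$ is $T^4$-Lipschitz in operator norm, and $\|M_a(v,t)\|<3\theta$ for all $t\in[1,T]$. By Lemma 2, no anchor has a conflict.

**Accuracy.** Call $x$ *typical* if $|\Pi_Vx|\le r$ and $|\Pi_Wx|\le r$. By (5), this event has probability at least $1-\varepsilon/4$.

Suppose that typical points $x_\pm$ project into the same cell and satisfy $\pm f(x_\pm)\ge\kappa$. If $c$ is the center of the cell, then $\pm f(c+\Pi_Wx_\pm)\ge\kappa/2$. Scaling by $4/\kappa$ gives a conflict at its anchor, which is impossible.

Hence some classifier that is constant on cells is correct at every typical point with $|f|\ge\kappa$. Since $\mu=0$ on $(-\kappa,\kappa)$, its excess risk is at most $\varepsilon/4$.

Step 3 minimizes the empirical risk over at most $2^{T+1}$ such classifiers. By Hoeffding's inequality, $O((T+\log(1/\delta))/\varepsilon^2)$ samples lose at most a further $\varepsilon/2$, with probability at least $1-\delta/2$.

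Each matrix takes $O(ND^2+D^3)$ operations. All factors independent of $D$ and $\delta$ amount to $\exp(O(kT^3))\le\exp(T^4)=F$. $\square$

**SQ implementation.** Use an orthonormal basis of $V^\perp$, and clip each entry of $x_\perp x_\perp^\top-\Pi_\perp$ at absolute value $4D/(\eta\theta)$. The entries have second moment at most $2$, so clipping changes each weighted mean by at most $\eta/(2D)$. After rescaling the queries to $[-1,1]$, tolerance $\eta^2\theta^2/(8D^2)$ gives every entry within $\eta/D$, and hence every matrix within $\eta$. Step 3 needs one query per cell. The total cost is at most $FD^6$.

## D Proof of Theorem 2

Auxiliary symbols in Appendices D and E are local to each appendix. We first prove a form of the moment-matching bound of Diakonikolas et al. (2017, 2025a).

Consider a model on standard Gaussian $(v,z)\in\mathbb R^e\times\mathbb R^m$, where $e\in\{0,1\}$. Let $p_y(v,z)$ be its label probabilities, and let $\ell(a,v,z)\in[0,1]$ be the loss of each of at most three predictions $a$. A bar denotes the average over $z$. We embed the model in $\mathbb R^D$ by $x=(v,x')$ and $z=O^\top x'$, where $O$ has $m$ orthonormal columns.

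**Lemma 3.** Suppose that the following hold.

- For all $v$ outside a set of probability $\xi$, each $p_y(v,\cdot)-\bar p_y(v)$ is orthogonal to all polynomials in $z$ of degree below $J$.
- $\mathbb E\min_a\bar\ell(a,v)\ge2\varepsilon$.

Then, for $D\ge D_0$, every SQ algorithm with tolerance $\tau\ge4\xi$ that attains expected loss at most $\varepsilon$ for every $O$ has cost at least $cD^{J/2}$. Here $c>0$ and $D_0$ depend only on $m,J,\varepsilon,|\mathcal Y|$.

*Proof.* Let $u(v,z)\in[-1,1]$ be orthogonal, for each $v$, to all polynomials in $z$ of degree below $j$. Write $u_O(x)=u(v,O^\top x')$.

Let $O,O'$ be independent and uniformly random. Expanding in Hermite polynomials along the singular vectors of $O^\top O'$ gives $|\langle u_O,u_{O'}\rangle|\le\|O^\top O'\|^j$, where the inner product is that of Gaussian $L^2$. Each entry of $O^\top O'$ is the inner product of two independent random unit vectors, so $\mathbb E\|O^\top O'\|^{2j}\le C_{m,j}^2D^{-j}$.

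The operator $\mathbb E_O[u_O\otimes u_O]$ therefore has Hilbert–Schmidt norm at most $C_{m,j}D^{-j/2}$. For every fixed $\psi$ with $|\psi|\le1$, this gives

$$\mathbb E_O\langle\psi,u_O\rangle^2\le C_{m,j}D^{-j/2}.\tag{6}$$

Answer each query as if the label probabilities were $\bar p_y(v)$. For a fixed random seed, the queries and the output $h$ then do not depend on $O$.

The exceptional values of $v$ change each expectation by at most $2\xi\le\tau/2$. For the other values, apply (6) with $j=J$ and Markov's inequality. All answers are valid except with probability at most a constant times $Q\tau^{-2}D^{-J/2}$. If the cost is below $cD^{J/2}$ for small $c$, this probability is at most $1/4$.

Next, apply (6) with $j=1$, $u=\ell(a,\cdot)-\bar\ell(a,\cdot)$, and $\psi=1_{h=a}$. For large $D$, the expected loss of $h$ exceeds $\varepsilon$ with probability at least $3/4$. Hence, for some $O$, the algorithm fails with probability at least $1/2$. $\square$

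We now construct the hard function. The use of planar rotation symmetry to cancel moments follows Diakonikolas et al. (2020).

Stiemke's (1915) alternative states that, for finitely many vectors $\Delta_i$, exactly one of the following holds. Either some $\varphi$ has all $\varphi\cdot\Delta_i\le0$ with one strict inequality, or there are $\lambda_i>0$ with

$$\sum_i\lambda_i\Delta_i=0.\tag{7}$$

Since there is no ambiguity score, (7) holds. Write $i'\prec i$ if $s_{i'}$ lies strictly between $0$ and $s_i$.

We work in $\mathbb R^2\times\mathbb R^n$. Let $(r,\alpha)$ be polar coordinates of the first factor. Let $q$ be the norm of the second factor, and put $u=\sqrt2(q-\sqrt n)$. As $n\to\infty$, $u$ converges to a standard normal variable, in distribution and in all moments.

Let $P_n$ be the vector of the monomials $r^au^b$ with $1\le a+b\le J$, each minus its mean. Let $P_\infty$ be the same vector for normal $u$. Denote their length by $K$, and put $E=\operatorname{span}\{\Delta_i\}\otimes\mathbb R^K$.

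For a Lipschitz function $\chi$ with compact support in $(0,\infty)$, define

$$f_\chi=\frac q{\sqrt n}\,\chi\Big(\frac{\sqrt n\,r}{q}\Big),\qquad\Gamma_n(\chi)=\mathbb E[\pi(f_\chi)\otimes P_n],$$

with $f_\chi=0$ when $q=0$. Since $P_n$ is centered, $\Gamma_n(\chi)\in E$.

**Step 1: limiting moment vectors.** For a compact interval $I\subset(0,\infty)$ and $b\in\mathbb R$, let

$$\Psi(i,I,b)=\sum_{i'\prec i}\Delta_{i'}\otimes\mathbb E[1_{r\in I}P_\infty]+\Delta_i\otimes\mathbb E[1_{r\in I}1_{u>b}P_\infty].$$

We claim that the nonnegative combinations of these vectors fill $E$. If not, some nonzero linear functional $\Lambda$ on $E$ is nonnegative on all of them.

Put $g_i(r,u)=\Lambda(\Delta_i\otimes P_\infty(r,u))$. These polynomials have mean zero and are not all zero. By (7), $\sum_i\lambda_ig_i=0$. Since $I$ is arbitrary, for all $r>0$ and all $b$ we have

$$\sum_{i'\prec i}\mathbb E_u[g_{i'}(r,u)]+\mathbb E_u[1_{u>b}\,g_i(r,u)]\ge0.\tag{8}$$

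Let $b\to-\infty$. The left side becomes a nonnegative polynomial in $r$ with mean zero, so it vanishes. Induction outward from zero gives $\mathbb E_u[g_i(r,u)]=0$ for every $i$.

Now (8) says that $\mathbb E_u[1_{u>b}g_i(r,u)]\ge0$ for every $i$. The sum of these numbers with the positive weights $\lambda_i$ is zero, so each is zero. Differentiating in $b$ gives $g_i=0$ for all $i$, a contradiction.

**Step 2: finite $n$.** Let $\chi_0$ be a Lipschitz function that equals $1$ on $I$ and vanishes outside a slightly larger compact interval $I'\subset(0,\infty)$. For $\chi=s_i(1-b/\sqrt{2n})\chi_0$, we have

$$f_\chi=s_i\Big(1-\frac b{\sqrt{2n}}\Big)\Big(1+\frac u{\sqrt{2n}}\Big)\,\chi_0\Big(\frac{r}{1+u/\sqrt{2n}}\Big).$$

Fix $r$ in the interior of $I$ and $u\ne b$. Then $f_\chi\to s_i$, and for large $n$ we have $f_\chi/s_i>1$ exactly when $u>b$. For $r\notin I'$, we eventually have $f_\chi=0$.

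By uniform integrability and the Cauchy–Schwarz inequality, $\limsup_n|\Gamma_n(\chi)-\Psi(i,I,b)|$ is at most a constant times $\Pr(r\in I'\setminus I)^{1/2}$. This can be made arbitrarily small.

By Step 1, finitely many vectors $\Psi$ generate $E$ as a cone. This property is stable under small perturbations within $E$. We can therefore fix $n$ and $\chi_1,\dots,\chi_M$ such that the vectors $\Gamma_n(\chi_j)$ generate $E$ as a cone.

**Step 3: exact cancellation.** Choose $\chi_*$ such that $f_{\chi_*}>1$ somewhere. Form a closed polygonal path through $\chi_*,-\chi_*,\chi_1,\dots,\chi_M$, spending unit time on each edge. Let $\zeta\in E$ be the integral of $\Gamma_n$ along this path.

Choose $c_j\ge0$ with $\sum_jc_j\Gamma_n(\chi_j)=-\zeta$, and let the path pause at $\chi_j$ for time $c_j$. Rescale time to obtain a Lipschitz path $\alpha\mapsto\chi^{(\alpha)}$ of period $2\pi/J$. The average of $\Gamma_n(\chi^{(\alpha)})$ over $\alpha$ is then zero.

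Define $f=f_{\chi^{(\alpha)}}$, where $\alpha$ is the polar angle. This function is positively homogeneous. The functions $\chi^{(\alpha)}$ are uniformly Lipschitz and supported in a common compact subset of $(0,\infty)$. Hence $\partial_rf$, $\partial_qf$, and $r^{-1}\partial_\alpha f$ are bounded, and $f\in\mathcal F(n+2,L)$ for some $L$. By construction,

$$\mathbb E[\pi(f)\otimes P_n]=0 .$$

The function $f$ is invariant under orthogonal maps of $\mathbb R^n$ and under the planar rotation by $2\pi/J$. Averaging a centered polynomial of degree below $J$ over these maps gives a centered polynomial in $r^2$ and $q^2$. This is a linear combination of the entries of $P_n$. So the first condition of Lemma 3 holds with $e=0$ and $\xi=0$.

Take the loss $\ell(a,z)=|\mu(f(z))|1_{af(z)<0}$ for $a=\pm1$. Both $\{f>1\}$ and $\{f<-1\}$ are nonempty open sets. By (1), both constant predictions have positive expected loss. The second condition thus holds for some $\varepsilon>0$, and Lemma 3 completes the proof. $\square$

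## E Proofs of Theorems 3 and 4

We construct the P and N regions first and recover $f$ from them.

**From sets to functions.** Let $S$ be an open set bounded away from the origin. Call it *$\gamma$-expanding* if $x+t(x-z)\in S$ whenever $x\in S$, $|z|\le\gamma$, and $t\ge0$. For such a set, define

$$f_S(x)=\sup\big(\{0\}\cup\{\lambda>0:x/\lambda\in S\}\big).$$

This function is finite and positively homogeneous, and $S=\{f_S>1\}$.

It is also $(1/\gamma)$-Lipschitz. Indeed, suppose that $x/\lambda\in S$ and $0<a=|x-x'|/\gamma<\lambda$. Apply the expanding property to $x/\lambda$ with $z=(x-x')/a$ and $t=a/(\lambda-a)$. This gives $x'/(\lambda-a)\in S$, so $f_S(x')\ge\lambda-a$.

**Construction.** Use cylindrical coordinates $(v,r,\alpha)$ on $\mathbb R\times\mathbb R^2$. Write $[J\alpha]$ for the distance from $J\alpha$ to $2\pi\mathbb Z$.

Choose smooth functions $\chi_0,\dots,\chi_J$ supported in $[1,2]$ with $\mathbb E[\chi_a(r)r^{2b}]=1_{a=b}$ for $0\le a,b\le J$. They exist because the monomials are linearly independent on $(1,2)$. For $A\ge1/2$ and $0<\delta\le1/2$, put

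$$g(A,r)=\sum_{a=0}^J\mathbb E\Big[\min\Big(\frac A\delta,\frac1{\tilde r}\Big)\tilde r^{\,2a}\Big]\chi_a(r),$$

where $\tilde r$ is the norm of a standard planar Gaussian vector.

Each coefficient is at most $\mathbb E\tilde r^{\,2a-1}<\infty$. Its derivative in $A$ is at most $\delta^{-1}\Pr(\tilde r<2\delta)\le2\delta$. Hence $|g|$, $|\partial_rg|$, and $|\partial_Ag|$ are bounded by some $C_0\ge1$ depending only on $J$.

Put $K=4C_0+2$ and assume $\delta\le1/(12K)$. For $v\ge1$, define

$$A(v)=\frac12+K\delta\log v,\qquad\beta(v,r)=A(v)-\frac\delta r+\delta\,g(A(v),r).$$

Let $S_+$ be the set on which the three functions

$$H_1=v-1,\qquad H_2=\beta(v,r)-[J\alpha],\qquad H_3=\frac32-\frac\delta r-[J\alpha]$$

are all positive. Let $S_-$ be its rotation by $\pi/J$. Since $3/2<\pi/2$, the two sets lie in disjoint cones.

**The sets are expanding.** On $S_+$, we have $v>1$ and $\delta/r<3/2$. The function $[J\alpha]$ is constant along rays and has gradient norm $J/r$. At its kink, we split each constraint into two smooth ones, using both signs. Direct calculation gives

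$$x\cdot\nabla H_1=v\ge|\nabla H_1|,$$

$$x\cdot\nabla H_2=K\delta(1+\delta\,\partial_Ag)+\frac\delta r+\delta r\,\partial_rg\ge\delta\Big(1+\frac1r\Big),\qquad|\nabla H_2|\le1+\frac{J+2}r,$$

$$x\cdot\nabla H_3=\frac\delta r,\qquad|\nabla H_3|\le\frac{J+2}r .$$

Put $\gamma=\delta/(J+2)$. Then $(x-z)\cdot\nabla H_j\ge0$ on $S_+$ whenever $|z|\le\gamma$.

The path $x(t)=x+t(x-z)$ has velocity $(x(t)-z)/(1+t)$. Each $H_j$ is therefore nondecreasing while the path is in $S_+$, and the path cannot leave. Thus $S_+$ and $S_-$ are $\gamma$-expanding.

**Moments.** Let $v_1=\exp(1/(2K\delta))>2$, and fix $1<v\le v_1$. Then $A=A(v)\in[1/2,1]$, and the constraint $H_3>0$ is redundant.

At height $v$, the set $S_+$ occupies a fraction $\max(\beta,0)/\pi$ of the circle of radius $r$. We have $g=0$ for $r\notin[1,2]$ and $\beta>0$ for $r\in[1,2]$. Therefore

$$\max(\beta,0)=A-\min(A,\delta/r)+\delta g(A,r).$$

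By the definition of $g$,

$$\mathbb E[\max(\beta,0)\,r^{2a}]=A\,\mathbb E[r^{2a}]\qquad(0\le a\le J).$$

Averaging a polynomial of degree below $J$ over the rotations by multiples of $2\pi/J$ gives a polynomial in $r^2$. Hence, on this slice, $1_{S_\pm}-A/\pi$ is orthogonal to all polynomials of degree below $J$. For $v\le1$, the slices of $S_\pm$ are empty.

**Proof of Theorem 3.** Given $L\ge12K(J+2)$, take $\delta=(J+2)/L$ and $f=f_{S_+}-f_{S_-}$. The two terms are nonnegative, $L$-Lipschitz, and never positive together, so $f\in\mathcal F(3,L)$. The band annotator returns $\pm1$ exactly on $S_\pm$.

Apply Lemma 3 with $e=1$, $m=2$, the loss $1_{y=-a}$ for $a=\pm1$, and

$$\xi=\Pr(v>v_1)\le\tfrac12e^{-v_1^2/2}.$$

Every prediction based only on $v$ has expected loss at least

$$\frac{\Pr(1<v<2)}{2\pi}>0.02.\tag{9}$$

If $\tau\ge4\xi$, the cost is at least $cD^{J/2}$. Otherwise, it is at least $\tau^{-2}\ge e^{v_1^2}/4$. Since $v_1^2=\exp(L/(K(J+2)))$, the theorem follows. $\square$

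**Proof of Theorem 4.** Take $\delta=1/(12K)$ and $S=S_+\cup\{v>2\}$. This is a union of $\gamma$-expanding sets, so $f_S\in\mathcal F(3,1/\gamma)$. The band annotator returns $1$ on $S$ and $0$ elsewhere.

The slices of $S$ are empty for $v\le1$ and full for $v>2$. For $1<v\le2$, they are those of $S_+$. So the first condition of Lemma 3 holds with $\xi=0$.

For $1<v\le2$, both labels have conditional probability at least $1/(2\pi)$. Hence (9) holds both for the 3-class error and for the error in predicting whether $y=0$. Lemma 3 gives both claims. $\square$
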